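\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RegSq}{\mathrm{Reg}_{\mathsf{Sq}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Online Learning in Contextual Bandits\\ with Hidden Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which an adversary chooses a feedback graph in each of $T$ rounds and never shows it to the learner. With adversarial losses, hiding the graphs can force linear regret. \citet{practical} left open whether this also happens when the mean losses are realizable by a known class $\F$. We show that it does not. One algorithm, given no information about the graphs, has regret $\order(\sqrt{\alpha T\log|\F|})$ on undirected strongly observable graphs with independence number $\alpha$, and $\order(\sqrt{\alpha T\log|\F|\log T})$ on directed ones. On arbitrary observable graphs with $K$ actions, its regret is $\order((K\log|\F|)^{1/3}T^{2/3})$. For large enough horizons and classes, its guarantee is minimax optimal up to a constant for \emph{every} strongly observable graph, even among learners who know that graph in advance. In particular, the extra logarithm for directed graphs is necessary. The algorithm builds on the optimistic exponential weights that \citet{auction} use in pay-per-click auctions. Finally, we prove that the usual reduction to online regression cannot attain these rates.
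\end{abstract}

\section{Introduction}\label{sec:intro}

Many decision systems learn about more than the action they take. A promotion sent to one user may draw reactions from her friends, and a sensor switched on at one site may also cover nearby sites. Feedback graphs~\citep{mannor} model this: an edge from $b$ to $a$ means that playing $b$ reveals the loss of $a$. For strongly observable graphs, the number $K$ of actions in the regret bound can be replaced by the independence number $\alpha$~\citep{beyond}.

Most algorithms with this guarantee must see the graph, either before acting or afterwards to compute importance weights. Often, however, the graph keeps changing and the learner sees only the edges leaving her own action. \citet{cohen} found a sharp divide in this situation. With i.i.d.\ losses, regret $\widetilde\order(\sqrt{\alpha T})$ remains possible. With adversarial losses and constant $\alpha$, the regret is $\Omega(\sqrt{KT})$ if all actions reveal their own loss, and $\Omega(T)$ on general strongly observable graphs.

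Realizable contextual bandits lie between these cases: the contexts are adversarial, but the mean losses are given by an unknown member of a class $\F$. \citet[Section~7]{practical} left open whether the negative result extends to this setting. Their follow-up work~\citep{uninformed} handles hidden graphs under the further assumption that the law of the graph is itself a learnable function of the context. For adversarial graphs, the best earlier bound we know of is $\order(\sqrt{KT\log|\F|})$, which comes from discarding all side observations and requires self-loops.

We settle this question with an idea from auctions. In the model of \citet{auction}, the learner draws a click predictor, and only afterwards do adversarial bids determine which ad is observed. To avoid computing the probability of that observation, they score predictors by a squared error with an optimistic bonus. The observation probabilities then appear only in the analysis. This saves computation in their problem, and we use it in a problem where those probabilities cannot be known at all. Writing $L=\log|\F|$, our contributions are as follows.

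\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:upper}, we give an algorithm with regret $\order(\sqrt{\kappa TL})$ on hidden strongly observable graphs. The graph parameter $\kappa$ is $\order(\alpha)$ for undirected graphs and $\order(\alpha\log(2+T/(\alpha L)))$ in general. These bounds do not depend on $K$, need no tuning, and allow arbitrary correlation among the losses of a round. The same algorithm has regret $\order((KL)^{1/3}T^{2/3})$ on all observable graphs.

\item In Section~\ref{sec:lower}, we prove matching lower bounds when $|\F|$ is at least a fixed polynomial in $KT$. For every strongly observable graph and $T\ge K^7L$, regret $\Omega(\sqrt{\kappa TL})$ is unavoidable even if the graph is fixed and known. Thus an adversary who secretly relabels the graph in every round gains only a constant factor. We also show that the logarithm in the directed bound is necessary.

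\item In Section~\ref{sec:oracle}, we show that a learner who accesses $\F$ only through online regression on the observed losses suffers regret $\Omega(\sqrt{KT})$, even when $\alpha=2$.
\end{enumerate}

\paragraph{Related works.}
The closest results are those of \citet{practical} and \citet{uninformed}. The first obtains $\widetilde\order(\sqrt{\alpha T\RegSq})$ when each graph is shown before the decision, where $\RegSq$ is the regret of a regression oracle as in \citet{squarecb}. The second also pays for the log-loss regret of an oracle that predicts the graphs. Both are efficient given their oracles, whereas our algorithm must sample from a distribution over $\F$. Without contexts, \citet{liu} bound the Bayesian regret of Thompson sampling under hidden graphs. Our result does not subsume the i.i.d.\ bound of \citet{cohen}, because covering all mean vectors requires $L$ to grow linearly in $K$.

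Optimistic squared errors and their analysis by decoupling originate in Feel-Good Thompson Sampling~\citep{feelgood}. Drawing two predictors and measuring the bonus relative to a reference action appears in the dueling bandit algorithm of \citet{dueling}. Estimation by pairwise tests is classical~\citep{birge}. Our graph estimates are variants of those of \citet{mannor} and \citet{alon}.

On the lower bound side, \citet{agarwal} prove $\Omega(\sqrt{KTL/\log K})$ for realizable contextual bandits, and \citet{chase} close the analogous gap for bandits with expert advice. \citet{eldowa} study the logarithmic factors for non-contextual feedback graphs. \citet{wen} show that parameters larger than $\alpha$ govern a different model, with tabular contexts and feedback shared across contexts.

\section{Notations and Problem Setup}\label{sec:setup}

\paragraph{General notations.}
Let $[K]=\{1,\dots,K\}$ with $K\ge2$. For $v\in\mathbb R^K$ and $O\subseteq[K]$, let $\|v\|_O=\max_{a\in O}|v(a)|$, with $\|v\|_\emptyset=0$. Logarithms are natural unless a base is shown, and $\order,\Omega,\Theta$ hide only absolute constants.

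\paragraph{Problem setup.}
A feedback graph $G$ is a directed graph on $[K]$, possibly with self-loops. We write $N_G(b)$ for the set of out-neighbors of $b$. Each round $t\in[T]$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item The adversary, knowing the entire past, chooses a context $x_t$, a graph $G_t$, and a distribution from which the loss vector $\ell_t\in[0,1]^K$ is drawn.
\item The learner sees $x_t$ only and chooses $a_t\in[K]$ using fresh randomness.
\item The learner sees the set $O_t=N_{G_t}(a_t)$ and the losses $\ell_t(a)$ for $a\in O_t$.
\end{enumerate}
Let $\E_t$ denote expectation given the past and the adversary's three choices in round $t$.

\begin{assumption}[Realizability]\label{asm}
The learner knows a finite class $\F$ of functions with values in $[0,1]$. Some $f^*\in\F$ satisfies $\E_t[\ell_t(a)]=f^*(x_t,a)$ for all $t$ and $a$.
\end{assumption}

We set $L=\log|\F|$ and assume $1\le L\le T$. The regret is
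\[
\Reg=\sum_{t=1}^T\Big(f^*(x_t,a_t)-\min_a f^*(x_t,a)\Big).
\]

\paragraph{Graph parameters.}
A graph is \emph{observable} if every action has an incoming edge. It is \emph{strongly observable} if every action has a self-loop or incoming edges from all other actions. It is \emph{undirected} if its edge relation is symmetric. Its independence number $\alpha$ is the largest size of a set with no edge between distinct members.

For a nonnegative vector $p$, let $W_a(p)=\sum_{b:\,a\in N_G(b)}p_b$. When $p$ is a distribution, this is the probability of observing $a$. For $\rho>0$, define
\begin{equation}\label{eq:kappa}
\Phi_G(\rho)=\max_p\sum_a\frac{p_a}{\rho+W_a(p)},
\qquad \kappa(G)=1+\Phi_G(L/T).
\end{equation}
The maximum is over $p\ge0$ of total mass at most one, supported on the actions with self-loops. Note that $\Phi_G$ is nonincreasing and that relabeling the actions does not change it. The following estimates are proved in Appendix~\ref{app:setup}.

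\begin{lemma}\label{lem:graph}
Let $G$ be strongly observable with independence number $\alpha$. Then
\[
\kappa(G)\le 1+\min\Big\{K,\ 2\alpha+2\alpha\log\Big(1+\frac{T}{2\alpha L}\Big)\Big\}.
\]
If $G$ is undirected, then $\kappa(G)\le1+\alpha$. If $T\ge\alpha L$, then $\kappa(G)\ge\alpha/2$.
\end{lemma}

\paragraph{Dependence on the means versus dependence on the noise.}
The graph may depend on $f^*$ and on the past, but it is chosen before the current losses are drawn. Some condition of this kind is necessary, by an argument of \citet{cohen}. Let $K=2$, let action $1$ have a self-loop and constant loss $1/2$, and let $\ell_t(2)$ be Bernoulli with mean $1/3$ or $2/3$. If $\ell_t(2)$ takes its less likely value, let both actions reveal it. Otherwise let one action, chosen uniformly, reveal it. All these graphs are strongly observable. Under either mean and either action, the learner sees $\ell_t(2)=0$, sees $\ell_t(2)=1$, or does not see $\ell_t(2)$, each with probability $1/3$. Her regret is therefore linear under one of the two means.

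\section{Achieving $\order(\sqrt{\kappa TL})$ Regret via Optimistic Squared Errors}\label{sec:upper}

Within round $t$, we abbreviate $f(x_t,a)$ to $f(a)$. Let $a_f$ be the smallest minimizer of $f(\cdot)$, and let $\gap_t(f,a)=f(a)-f(a_f)$. A direct translation of the method of \citet{auction} would charge each predictor its squared error on the observed losses and give it a bonus proportional to $-f(a_f)$. Both parts need to change.

First, the observed losses may be strongly correlated. Summing their squared errors can force a learning rate of order $1/K$, while averaging them dilutes an error on a single action. We instead draw a rival predictor and compare each $f$ with the rival on the one observed action where they disagree most. Formally, let
\begin{equation}\label{eq:duel}
D_t(f,g)=\big(g(j)-\ell_t(j)\big)^2-\big(f(j)-\ell_t(j)\big)^2,
\end{equation}
where $j$ is the smallest maximizer of $|f(j)-g(j)|$ over $O_t$. If $O_t$ is empty, let $D_t(f,g)=0$.

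Second, an action need not reveal its own loss. Predictors that favor such an action and understate its loss could collect the bonus without ever being tested. We therefore reward $f$ only for the improvement it claims over the action that was recommended. This requires no knowledge of which actions have self-loops.

Algorithm~\ref{alg} combines these changes. It tunes itself by restarting whenever the regret claimed by the rivals exhausts a budget. Its uniform exploration is needed only for graphs that are not strongly observable.

\begin{algorithm}[ht]
\caption{Optimistic Exponential Weights with a Rival}\label{alg}
Input: class $\F$ and horizon $T$.

For epochs $k=1,2,\dots$, until $T$ rounds have been played:
\begin{itemize}[leftmargin=*]
\item Set $S_k=2^kL$, $\eta_k=2^{-k}$, and $\gamma_k=\min\{1/2,S_k/T\}$. Reset the current distribution over $\F$ to uniform and the counter to zero.
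\item While the counter is below $S_k$, play the next round $t$:
\begin{enumerate}
\item Draw $f_t$ and $g_t$ independently from the current distribution $q_t$.
\item Receive $x_t$ and let $\hat a_t=a_{f_t}$. With probability $1-\gamma_k$ play $\hat a_t$, and otherwise play a uniformly random action.
\item Observe the losses on $O_t$ and define
\[
U_t(f)=\tfrac1{64}D_t(f,g_t)+\eta_k\,\gap_t(f,\hat a_t).
\]
\item Replace the current distribution by $q_t^+(f)\propto q_t(f)e^{U_t(f)}$, and add $\gap_t(g_t,\hat a_t)$ to the counter.
\end{enumerate}
\end{itemize}
\end{algorithm}

\paragraph{Implementation.}
For a finite class, a round takes time $\order(K|\F|)$. More generally, the unnormalized log-weight of any predictor can be evaluated from the stored history, and the algorithm needs only two samples per round. Langevin methods can thus be tried as in \citet{auction}, although we prove no mixing guarantee.

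\paragraph{Regret guarantees.}
Our main upper bound, proved in Appendix~\ref{app:upper}, allows the type of graph to change over time.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asm} holds and every $G_t$ is observable. Let $\mathcal S$ be the set of rounds in which $G_t$ is strongly observable. Put $A=\E\sum_{t\in\mathcal S}\kappa(G_t)$ and $T_{\mathrm w}=T-\E|\mathcal S|$. Then Algorithm~\ref{alg} satisfies
\[
\E[\Reg]=\order\Big(\sqrt{LA}+(KLT\,T_{\mathrm w})^{1/3}\Big).
\]
\end{theorem}

Together with Lemma~\ref{lem:graph}, this answers the question of \citet{practical}.

\begin{corollary}\label{cor:alpha}
If every $G_t$ is strongly observable with independence number at most $\alpha$, then
\[
\E[\Reg]=\order\left(\sqrt{TL\min\Big\{K,\ \alpha\log\Big(2+\frac{T}{\alpha L}\Big)\Big\}}\right).
\]
If the graphs are also undirected, then $\E[\Reg]=\order(\sqrt{\alpha TL})$.
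\end{corollary}

The proof also covers infinite classes through discretization.

\begin{corollary}\label{cor:cover}
Theorem~\ref{thm:upper} remains true when $f^*\notin\F$, provided that some $f^\circ\in\F$ has $\|f^\circ-f^*\|_\infty\le1/T$. In particular, it applies with $L=\order(d\log(2BT))$ to a class $\{f_\theta:\theta\in[-1,1]^d\}$ whose values are $B$-Lipschitz in $\theta$ for $\|\cdot\|_\infty$, where $B\ge1$.
\end{corollary}

\section{Matching Lower Bounds via Random Predictors}\label{sec:lower}

We next show that $\kappa(G)$ is the right parameter for each individual graph.

\begin{theorem}\label{thm:lower}
Let $M\ge(100KT)^4$ be an integer with $L=\log M\le T$. In each case below there are a class of size $M$ and an i.i.d.\ context distribution such that every learner has the stated expected regret for some $f^*$ in the class.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $G$ be any strongly observable graph, fixed and known to the learner. If $T\ge K^7L$, the regret is $\Omega(\sqrt{\kappa(G)TL})$.
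\item Let the $K=\alpha m$ actions be the pairs $(u,i)\in[\alpha]\times[m]$, where $(u,i)$ reveals exactly the pairs $(u,j)$ with $j\le i$. Let this graph be fixed and known. If $4^m\le T/(\alpha L)$, the regret is $\Omega(\sqrt{\alpha mTL})$.
\item If $K\ge3$ and $T\ge KL$, there is an i.i.d.\ sequence of hidden observable graphs on which the regret is $\Omega((KL)^{1/3}T^{2/3})$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} matches part (a) even when each $G_t$ is a hidden, adversarially relabeled copy of $G$. Some condition on the horizon is to be expected there, since over short horizons it can pay to play a known action that reveals everything~\citep{kocak}.

The graph in part (b) has independence number $\alpha$. Taking $m=\lfloor\log_4(T/(\alpha L))\rfloor$ shows that, for $T\ge16\alpha L$ and classes as large as above, the worst-case regret over directed strongly observable graphs is
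\[
\Theta\left(\sqrt{\alpha TL\log\frac{T}{\alpha L}}\right),
\]
whether or not the graphs are hidden. Part (c) adds the optimal dependence on $L$ to the $K^{1/3}T^{2/3}$ rate that \citet{cohen} found without contexts.

All three parts use one construction, analyzed in Appendix~\ref{app:lower}. In every round, each predictor favors a fresh random action drawn from a distribution $p$. Until the true predictor stands out in the posterior, the posterior law of the best action stays close to $p$. We choose the loss gaps so that no action yields much information per unit of regret. For part (a), the required inequality is the first-order optimality condition of the maximization in~\eqref{eq:kappa}.

\section{A Barrier for Regression Oracles}\label{sec:oracle}

When the graphs are shown in advance, it suffices to access $\F$ through online regression~\citep{practical}. The oracle receives $x_t$, predicts $\hat f_t\in[0,1]^K$, and is then given the observed losses. On every sequence it guarantees
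\begin{equation}\label{eq:oracle}
\sum_{t=1}^T\sum_{a\in O_t}\big(\hat f_t(a)-\ell_t(a)\big)^2-\min_{f\in\F}\sum_{t=1}^T\sum_{a\in O_t}\big(f(x_t,a)-\ell_t(a)\big)^2\le\RegSq.
\end{equation}
Call a learner \emph{regression-based} if her decisions depend on $\F$ only through these predictions. She may use the contexts, the sets $O_t$, and the observed losses in any way. Under hidden graphs, such a learner pays the full bandit rate (see Appendix~\ref{app:oracle}).

\begin{theorem}\label{thm:oracle}
Let $2\le\RegSq\le T/K$. For every regression-based learner there are a realizable instance and an oracle satisfying~\eqref{eq:oracle} such that
$\E[\Reg]\ge\frac1{50}\sqrt{KT\RegSq}$.
All graphs in the instance are undirected, have all self-loops, and have independence number $2$.
\end{theorem}

\paragraph{Discussion and conjecture.}
An oracle pays almost nothing for overlooking a good action that is rarely observed, and the learner cannot tell which action that is. In Algorithm~\ref{alg}, a predictor that claims such an action is good gains weight whether or not the action is observed.

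Theorem~\ref{thm:oracle} does not cover reductions that feed artificial labels to the oracle, and we do not know whether those can succeed. Our lower bounds also leave the logarithmic factors open for classes much smaller than $T$. We conjecture that the factor $\log(2+T/(\alpha L))$ in Corollary~\ref{cor:alpha} can be replaced by its minimum with $L$, possibly by a different algorithm.

\appendix

\section{Omitted Proofs in Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Fix a vector $p$ that is feasible in~\eqref{eq:kappa}, and write $W_a=W_a(p)$. On its support $W_a\ge p_a$, so $\Phi_G(\rho)\le K$ for every $\rho$.

Let $U$ be a subset of the support. For $a\in U$, let $d_a$ be the total mass of the actions in $U$ that equal $a$ or are joined to $a$ in either direction. Give each $a\in U$ an independent exponential clock of rate $p_a$. The actions that ring before all their other neighbors in $U$ form an independent set, and $a$ belongs to it with probability $p_a/d_a$. This gives the weighted Caro--Wei inequality
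\[
\sum_{a\in U}\frac{p_a}{d_a}\le\alpha.
\]
If $G$ is undirected and $U$ is the whole support, then $d_a=W_a$, so $\Phi_G(\rho)\le\alpha$.

In general, the Cauchy--Schwarz inequality gives
\[
p(U)^2\le\alpha\sum_{a\in U}p_ad_a\le2\alpha\sum_{a\in U}p_aW_a.
\]
Applying this to $U_w=\{a:p_a>0,\ W_a\le w\}$ yields $p(U_w)\le\min\{1,2\alpha w\}$. Hence
\[
\sum_a\frac{p_a}{\rho+W_a}=\int_0^\infty\frac{p(U_w)}{(\rho+w)^2}\,dw
\le\int_0^{1/(2\alpha)}\frac{2\alpha\,dw}{\rho+w}+\int_{1/(2\alpha)}^\infty\frac{dw}{w^2}
=2\alpha\log\Big(1+\frac1{2\alpha\rho}\Big)+2\alpha.
\]

The last claim is immediate for $\alpha=1$. For $\alpha\ge2$, strong observability forces every member of a maximum independent set to have a self-loop. The uniform distribution on that set gives $\Phi_G(L/T)\ge1/(L/T+1/\alpha)\ge\alpha/2$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

We prove Theorem~\ref{thm:upper} and Corollary~\ref{cor:cover} together. Fix $f^\circ\in\F$ with $\|f^\circ-f^*\|_\infty\le1/T$. In round $t$, let $f,g$ be auxiliary draws from $q_t$, independent of each other and of everything else in that round. The expectation $\E_t$ includes these draws. Define
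\[
r_t=\E_t\,\gap_t(f^\circ,\hat a_t),\qquad
b_t=\E_t\,\gap_t(f,\hat a_t),\qquad
v_t=\E_t\|f-g\|_{O_t}^2.
\]
All three are nonnegative, and $b_t$ is the conditional mean of the counter's increment.

\begin{lemma}\label{lem:drift}
In every round $t$ of epoch $k$,
\[
\E_t\log\frac{q_t^+(f^\circ)}{q_t(f^\circ)}\ge\eta_kr_t+\frac{v_t}{512}-2\eta_kb_t-\frac1{32T}.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k\le1/2$. Since $|D_t|\le1$, we have $|U_t|\le1$. The inequalities $e^u\le1+u+u^2$ for $|u|\le1$ and $\log y\le y-1$ give
\begin{equation}\label{eq:step}
\E_t\log\frac{q_t^+(f^\circ)}{q_t(f^\circ)}\ge\E_tU_t(f^\circ)-\E_tU_t(f)-\E_t\big[U_t(f)^2\big].
\end{equation}
We bound the three terms in turn.

The index $j$ in $D_t(f^\circ,g_t)$ is determined by $g_t$ and $O_t$, which are conditionally independent of $\ell_t$. Averaging $D_t(f^\circ,g_t)$ over $\ell_t$ therefore gives
\[
\big(g_t(j)-f^\circ(j)\big)^2+2\big(g_t(j)-f^\circ(j)\big)\big(f^\circ(j)-f^*(j)\big)\ge\|g_t-f^\circ\|_{O_t}^2-\frac2T.
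\]
The resulting lower bound also holds when $O_t$ is empty. By the triangle inequality, $v_t\le4\E_t\|g_t-f^\circ\|_{O_t}^2$. Thus
\[
\E_tU_t(f^\circ)\ge\frac{v_t}{256}-\frac1{32T}+\eta r_t.
\]

The index $j$ in~\eqref{eq:duel} is symmetric in the two predictors, so $D_t$ is antisymmetric. The pair $(f,g_t)$ is exchangeable and independent of $(O_t,\ell_t)$. Hence $\E_tD_t(f,g_t)=0$ and $\E_tU_t(f)=\eta b_t$.

Finally, $|D_t(f,g_t)|\le2\|f-g_t\|_{O_t}$ and $\gap_t^2\le\gap_t$, so
\[
\E_t\big[U_t(f)^2\big]\le\frac{8v_t}{64^2}+2\eta^2b_t\le\frac{v_t}{512}+\eta b_t.
\]
Substituting into~\eqref{eq:step} proves the lemma.
\end{proof}

The next lemma is the decoupling step, and it is where the graph enters. Its factor $1-p_{t,a}$ comes from measuring the bonus relative to $\hat a_t$, and it will handle actions without self-loops.

\begin{lemma}\label{lem:decouple}
Let $p_{t,a}=\E_t\one\{\hat a_t=a\}$ and $w_{t,a}=\E_t\one\{a\in O_t\}$. For every $\lambda>0$,
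\[
b_t\le\frac{v_t}{4\lambda}+\Psi_t(\lambda),\qquad\text{where}\quad
\Psi_t(\lambda)=\sum_ap_{t,a}(1-p_{t,a})\min\Big\{1,\frac{\lambda}{w_{t,a}}\Big\}.
\]
In epoch $k$ we have $\Psi_t(\lambda)\le\lambda K/\gamma_k$. If $G_t$ is strongly observable and $\lambda\ge L/T$, then also $\Psi_t(\lambda)\le3\lambda\kappa(G_t)$.
\end{lemma}

\begin{proof}
The pair $(f,\hat a_t)$ has the same law as $(f,a_g)$. Exchanging $f$ and $g$ in the first term gives
\[
b_t=\E_t\big[(f(a_g)-f(a_f))\one\{a_f\ne a_g\}\big]=\E_t\big[(g(a_f)-f(a_f))\one\{a_f\ne a_g\}\big].
\]
Let $u=|g(a_f)-f(a_f)|$ and $w=w_{t,a_f}$. By $u\le1$ and the AM--GM inequality,
\[
u\le\frac{wu^2}{4\lambda}+\min\{1,\lambda/w\}.
\]
Since $O_t$ is independent of $(f,g)$, we have $\E_t[wu^2]=\E_t[\one\{a_f\in O_t\}u^2]\le v_t$. The event $\{a_f=a\ne a_g\}$ has probability $p_{t,a}(1-p_{t,a})$. This proves the first claim.

Observability gives $w_{t,a}\ge\gamma_k/K$, which proves the second claim.

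For the third, use $w_{t,a}\ge W_a(p_t)/2$. An action without a self-loop has $W_a(p_t)=1-p_{t,a}$, so all such actions together contribute at most $2\lambda$. For the remaining actions, use $\min\{1,2\lambda/W\}\le3\lambda/(\lambda+W)$. Restricting $p_t$ to these actions can only decrease each $W_a$. They therefore contribute at most $3\lambda\Phi_{G_t}(\lambda)\le3\lambda\Phi_{G_t}(L/T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:cover}]
Let $P_k$ be the probability that epoch $k$ contains a round. Let $R_k,B_k,V_k$ be the expected sums of $r_t,b_t,v_t$ over that epoch. Whether round $t$ belongs to epoch $k$ is determined before the round, so $B_k$ is the expected final value of the epoch's counter. Since increments lie in $[0,1]$ and $S_k\ge2$,
\begin{equation}\label{eq:counter}
S_kP_{k+1}\le B_k\le(S_k+1)P_k\le\tfrac32S_kP_k.
\end{equation}
The log-weight of $f^\circ$ starts each epoch at $-L$ and never exceeds zero. Summing Lemma~\ref{lem:drift} over the epoch and using $\eta_kS_k=L\ge1$ gives
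\[
\eta_kR_k+\frac{V_k}{512}\le\Big(L+\frac1{32}\Big)P_k+2\eta_kB_k\le5LP_k.
\]
Thus $R_k\le5S_kP_k$ and $V_k\le2560LP_k$. Uniform exploration in epoch $k$ costs at most $\gamma_kTP_k\le S_kP_k$. Replacing $f^\circ$ by $f^*$ changes each gap by at most $2/T$. Therefore
\begin{equation}\label{eq:total}
\E[\Reg]\le2+6\sum_kS_kP_k.
\end{equation}

Let $R=\sqrt{2LA}+(KLT\,T_{\mathrm w})^{1/3}$. Because $\kappa\ge1$, at least one of $A$ and $T_{\mathrm w}$ is at least $T/2$. Together with $K\ge2$ and $T\ge L$, this gives $R\ge L$. If $R>T/2$, the theorem is trivial, so assume $R\le T/2$.

Set $\lambda=L/R\ge L/T$, and let $k_0$ be the first index with $S_{k_0}\ge2560R$. Then $S_{k_0}\le5120R$, and $\gamma_k\ge R/T$ for all $k\ge k_0$. Let $H_k$ be the expected sum of $\Psi_t(\lambda)$ over epoch $k$. By Lemma~\ref{lem:decouple},
\[
\sum_{k\ge k_0}H_k\le3\lambda A+\frac{\lambda KT}{R}\,T_{\mathrm w}=\frac{3LA}{R}+\frac{KLT\,T_{\mathrm w}}{R^2}\le3R.
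\]
For $k\ge k_0$, the same lemma and~\eqref{eq:counter} give
\[
S_{k+1}P_{k+1}\le2B_k\le\frac{V_k}{2\lambda}+2H_k\le1280RP_k+2H_k\le\tfrac12S_kP_k+2H_k.
\]
The sum $Y=\sum_{k\ge k_0}S_kP_k$ is finite, since there are at most $T$ epochs. It satisfies $Y\le S_{k_0}+Y/2+6R$, so $Y\le2S_{k_0}+12R$. Also $\sum_{k<k_0}S_k\le S_{k_0}$. Substituting into~\eqref{eq:total} gives $\E[\Reg]=\order(R)$.

For the Lipschitz class, run the algorithm on a parameter grid of mesh at most $1/(BT)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

We first analyze the common construction. A fixed, known graph is the special case in which the graph distribution is a point mass.

\begin{lemma}\label{lem:lower}
Let $M\ge(100KT)^4$ and $L=\log M$. Let the graphs be hidden i.i.d.\ copies of a random graph $G$ with known law. Fix a distribution $p$ on $[K]$ and numbers $\varepsilon_a\in(0,1/4]$, and define
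\[
c_b=\sum_{a\ne b}p_a(\varepsilon_a+\varepsilon_b),\qquad
I_b=\sum_ap_a\varepsilon_a^2\Pr[a\in N_G(b)].
\]
Suppose that $\Delta,\lambda>0$ satisfy $c_b\ge\Delta$ and $I_b\le\lambda c_b$ for all $b$. Then there are a class of size $M$ and an i.i.d.\ context distribution on which every learner has, for some $f^*$,
\[
\E[\Reg]\ge\min\Big\{\frac{T\Delta}2,\ \frac{L}{300\lambda}\Big\}-\frac1{100}.
\]
\end{lemma}

\begin{proof}
A context is a vector $x\in[K]^M$ whose coordinates are independent with law $p$. For $i\in[M]$, let
\[
f^{(i)}(x,a)=\begin{cases}1/2-\varepsilon_a&\text{if }a=x_i,\\ 1/2+\varepsilon_a&\text{otherwise.}\end{cases}
\]
Draw $J$ uniformly from $[M]$ and set $f^*=f^{(J)}$. The losses are independent Bernoulli variables with these means. The contexts, the graphs, and $J$ are independent. It suffices to bound the regret averaged over $J$, and for this we may assume that the learner is deterministic.

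Let $Z_t(i)$ be the likelihood ratio of the first $t$ rounds of observations under $f^{(i)}$, relative to the model in which every action $a$ has mean $1/2+\varepsilon_a$. Put $\bar Z_t=\frac1M\sum_iZ_t(i)$. The posterior of $J$ is $\pi_t(i)=Z_t(i)/(M\bar Z_t)$. Let $\sigma_i$ be the first $t$ with $\pi_t(i)>M^{-1/2}$, or $\infty$ if there is none. Define
\[
\nu_t(i)=\pi_{t-1}(i)\one\{\sigma_i\ge t\},\qquad s_t=\sum_i\nu_t(i),\qquad X=\sum_{t=1}^T\E[s_tc_{a_t}].
\]
The vector $\nu_t$ is determined by the first $t-1$ rounds, and its entries are at most $M^{-1/2}$. Moreover, $\E s_t=\Pr[\sigma_J\ge t]$.

\emph{Step 1: before $\sigma_J$, the best action looks like a draw from $p$.}
Let $y_t(a)=\sum_i\nu_t(i)\one\{x_{t,i}=a\}$. Given the first $t-1$ rounds, it has mean $s_tp_a$ and variance at most $p_aM^{-1/2}$. Hence
\[
\E\sum_a|y_t(a)-s_tp_a|\le\sqrt K\,M^{-1/4}\le\frac1{100T}.
\]
Conditioning further on $x_t$ determines $a_t$ and leaves the posterior unchanged. So for any $h:[K]^2\to[0,1]$ we have $\E[\one\{\sigma_J\ge t\}h(x_{t,J},a_t)]=\E\sum_ay_t(a)h(a,a_t)$, and therefore
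\begin{equation}\label{eq:transfer}
\Big|\sum_{t=1}^T\E\big[\one\{\sigma_J\ge t\}h(x_{t,J},a_t)\big]-\sum_{t=1}^T\E\Big[s_t\sum_ap_ah(a,a_t)\Big]\Big|\le\frac1{100}.
\end{equation}
The regret of round $t$ is $h(x_{t,J},a_t)$ for $h(a,b)=(\varepsilon_a+\varepsilon_b)\one\{a\ne b\}$. Dropping the rounds after $\sigma_J$ gives $\E[\Reg]\ge X-1/100$.

If $\Pr[\sigma_J\le T]\le1/2$, then $X\ge T\Delta/2$ and we are done. Assume from now on that $\Pr[\sigma_J\le T]>1/2$.

\emph{Step 2: information costs regret.}
Put $\sigma=\min\{\sigma_J,T\}$. For $\varepsilon\le1/4$, the KL divergence between the Bernoulli laws with means $1/2-\varepsilon$ and $1/2+\varepsilon$ is at most $16\varepsilon^2$. Given $J$, the past, and $x_t$, the expected increment of $\log Z_t(J)$ is thus at most $h(x_{t,J},a_t)$, where now $h(a,b)=16\varepsilon_a^2\Pr[a\in N_G(b)]\le1$. By~\eqref{eq:transfer} and $I_b\le\lambda c_b$,
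\[
\E\log Z_\sigma(J)\le16\lambda X+\frac1{100}.
\]

\emph{Step 3: reaching $\sigma_J$ requires information.}
Given $J$, the process $1/Z_t(J)$ is a martingale with mean one, and $\sigma$ is a bounded stopping time. Since $\max\{\log z,0\}\le\log z+1/z$, we get
\[
\E\max\{\log Z_\sigma(J),0\}\le\E\log Z_\sigma(J)+1.
\]
In the learner's filtration, $1/\bar Z_t$ is a nonnegative martingale with mean one. The maximal inequality gives $\Pr[\min_t\bar Z_t<1/4]\le1/4$. So with probability at least $1/4$, both $\sigma_J\le T$ and $\bar Z_\sigma\ge1/4$ hold. On that event, $Z_\sigma(J)=M\pi_\sigma(J)\bar Z_\sigma\ge\sqrt M/4$. Combining these bounds,
\[
16\lambda X\ge\frac14\Big(\frac L2-\log4\Big)-1.01\ge0.06L,
\]
where the last step uses $L\ge4\log200>21$. Thus $X\ge L/(300\lambda)$.
\end{proof}

We also need to know that $\Phi_G$ varies slowly.

\begin{lemma}\label{lem:scale}
For every $\rho>0$, we have $\Phi_G(K\rho^2)\le3\Phi_G(\rho)$.
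\end{lemma}

\begin{proof}
Fix a feasible $p$. If $W_a(p)\ge\rho$, then $p_a/(K\rho^2+W_a(p))\le2p_a/(\rho+W_a(p))$. These actions contribute at most $2\Phi_G(\rho)$.

Every other action in the support has $p_a\le W_a(p)<\rho$. Let $p'$ be the restriction of $p$ to these actions, divided by $K\rho$. Then $p'$ is feasible, and $W_a(p')\le W_a(p)/(K\rho)$. For each such action,
\[
\frac{p_a}{K\rho^2+W_a(p)}\le\frac{p'_a}{\rho+W_a(p')}.
\]
Together they contribute at most $\Phi_G(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:lower}, using the identity
\begin{equation}\label{eq:cost}
c_b=\sum_ap_a\varepsilon_a+\varepsilon_b-2p_b\varepsilon_b.
\end{equation}
In each application the minimum in the lemma is at least $L/150>1/10$, so subtracting $1/100$ affects only the constant.

\emph{A bound for all graphs.}
Take $p_1=p_2=1/2$ and $\varepsilon_1=\varepsilon_2=\lambda=\frac14\sqrt{L/T}$. Let $\varepsilon_b=1/4$ for the other actions. Then $c_b\ge\lambda$ and $I_b\le\lambda^2\le\lambda c_b$ for every $b$. The lemma with $\Delta=\lambda$ gives regret $\Omega(\sqrt{TL})$ on any graph.

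\emph{Part (a).}
Let $\rho=K\sqrt{L/T}$ and $\phi=\Phi_G(\rho)\le K$. Since $K(K\rho^2)^2=K^7(L/T)^2\le L/T$, two applications of Lemma~\ref{lem:scale} give $\kappa(G)\le1+9\phi$. If $\phi<4$, the bound for all graphs suffices. Assume $\phi\ge4$.

Let $p$ attain $\Phi_G(\rho)$, and write $W_a=W_a(p)$. Scaling up a nonzero $p$ strictly increases the objective in~\eqref{eq:kappa}, so $p$ has mass one. Decreasing a positive coordinate is feasible, so the partial derivative in that coordinate is nonnegative:
\begin{equation}\label{eq:kkt}
\sum_{a\in N_G(b)}\frac{p_a}{(\rho+W_a)^2}\le\frac1{\rho+W_b}\qquad\text{whenever }p_b>0.
\end{equation}
Set $\lambda=\frac14\sqrt{L/(\phi T)}$. On the support of $p$, let $\varepsilon_a=\lambda/(\rho+W_a)$, which is at most $1/(4K)$. Off the support, let $\varepsilon_a=1/4$.

We have $\sum_ap_a\varepsilon_a=\lambda\phi$. Also $p_b\varepsilon_b\le\lambda$, because $W_b\ge p_b$ on the support. By~\eqref{eq:cost}, $c_b\ge\lambda\phi/2+\varepsilon_b$. For $b$ in the support, \eqref{eq:kkt} says that $I_b\le\lambda\varepsilon_b$. For any other $b$,
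\[
I_b\le\sum_ap_a\varepsilon_a^2\le\frac{\lambda\phi}{4K}\le\lambda\varepsilon_b.
\]
The lemma applies with $\Delta=\lambda\phi/2$, and its minimum equals $\sqrt{\phi TL}/75$.

\emph{Part (b).}
If $K<4$, the bound for all graphs suffices. Otherwise let
\[
p_{(u,i)}=\frac{2^{-i}}{\alpha(1-2^{-m})},\qquad
\mu=\frac14\sqrt{\frac L{KT}},\qquad
\varepsilon_a=\frac{\mu}{p_a}.
\]
The assumption on $m$ gives $\varepsilon_a\le\mu\alpha2^m\le1/4$. By~\eqref{eq:cost}, $c_b\ge\mu K/2+\varepsilon_b$. For $b=(u,i)$, we have $I_b=\mu\sum_{j\le i}\varepsilon_{(u,j)}\le2\mu\varepsilon_b$. The lemma applies with $\lambda=2\mu$ and $\Delta=\mu K/2$, and its minimum equals $\sqrt{KTL}/150$.

\emph{Part (c).}
In each round, one uniformly random action in $\{3,\dots,K\}$ reveals all losses, and the other actions reveal nothing. Take $p_1=p_2=1/2$ and
\[
\varepsilon_1=\varepsilon_2=\varepsilon=\frac14\Big(\frac{(K-2)L}{T}\Big)^{1/3},\qquad \varepsilon_b=\frac14\quad\text{for }b\ge3.
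\]
For $b\le2$, we have $c_b=\varepsilon$ and $I_b=0$. For $b\ge3$, we have $c_b\ge1/4$ and $I_b=\varepsilon^2/(K-2)$. The lemma applies with $\Delta=\varepsilon$ and $\lambda=4\varepsilon^2/(K-2)$, and its minimum equals $((K-2)L)^{1/3}T^{2/3}/75$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:oracle}}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $R=\RegSq$ and $\varepsilon=\frac1{16}\sqrt{KR/T}\le\frac1{16}$. Draw $u_1,\dots,u_T$ independently and uniformly from $[K]$. Let $x_t=t$, and let the losses be independent Bernoulli variables with means
\[
f^*(t,a)=\tfrac12-\varepsilon\one\{a=u_t\}.
\]
In $G_t$, all actions have self-loops, the actions other than $u_t$ form a clique, and $u_t$ has no other edges. Take $\F=\{f^*\}$, which the learner accesses only through the oracle. The normalization $L\ge1$ plays no role here.

Let $Y_t$ be the oracle's cumulative excess squared error over $f^*$ after $t$ rounds. The oracle predicts $1/2$ for every action until $Y_t>R-1$, and it predicts $f^*$ afterwards. Its prediction differs from $f^*$ in at most one coordinate, so $Y_t$ grows by at most one per round. Hence \eqref{eq:oracle} holds on every sequence.

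Before the switch, $u_t$ is independent of the learner's information. So $a_t=u_t$ with conditional probability $1/K$. Only in that case does $Y_t$ change, and it changes by $\varepsilon(1-2\ell_t(u_t))-\varepsilon^2$. This quantity has mean $\varepsilon^2$ and second moment at most $\varepsilon^2$. Separating the drift and applying Doob's $L^2$ inequality gives
\[
\E\max_{0\le t\le T}Y_t\le\frac{\varepsilon^2T}K+2\sqrt{\frac{\varepsilon^2T}K}=\frac R{256}+\frac{\sqrt R}8\le\frac R8,
\]
where we used $R\ge2$. Since $R-1\ge R/2$, Markov's inequality shows that the oracle switches with probability at most $1/4$. Consequently,
\[
\E[\Reg]\ge\frac34\Big(1-\frac1K\Big)\varepsilon T\ge\frac1{50}\sqrt{KTR}.
\]
This is an average over $(u_t)_{t\le T}$, so some fixed sequence attains the bound.
\end{proof}

\end{document}
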